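# The Price of a Constraint in Differentially Private Consensus and Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $m$ agents can compute a constrained consensus value when all messages are public and each input is protected by $\epsilon$-differential privacy. The target is the running sum of the average input, with stepsize $\gamma$, projected onto a convex set $X$ after every step. Without a constraint, the optimal error is $\sigma=\gamma/(\epsilon\sqrt m)$ up to logarithmic factors. A nonlinear tree mechanism shows that a trusted curator loses at most logarithmic factors to any constraint. Distributed protocols can lose much more. For every convex body and every fixed network, their optimal error over polynomially long horizons is given by the modulus of continuity of the Skorokhod map of $X$. It is of order $\sigma$ for polytopes, $\sqrt\sigma$ for the ball, and constant for a truncated second-order cone, however small the stepsize. In the worst case over $X$, and for $m\epsilon^2\ge1$, the optimal error after $T$ iterations is $\sigma\sqrt T$ up to logarithmic factors. The lower bounds cover all interactive protocols and already hold for two agents. We also show that shared inequality constraints can stall private distributed optimization for a stretched-exponential number of periods.

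## I. Introduction

Constrained consensus keeps a shared variable inside a convex set while the agents of a network steer it with their local inputs [2]. The variable may be the price of a shared resource or the level of a shared store. The inputs are then demands or loads, and the agents want to keep them private.

For linear dynamics, the cost of differential privacy (DP) is well understood. Exact average consensus is incompatible with DP [3], and without a trusted party the error of a sum of $m$ inputs is of order $\sqrt m/\epsilon$ [4], [5]. A long horizon adds little to this cost, because the binary tree mechanism releases all running sums of a stream with polylogarithmic error [6], [7]. Recent lower bounds for that problem appear in [8], [9].

Nonlinear dynamics are less well understood. Low sensitivity alone does not permit accurate continual release [10]. Le Ny [11] obtains private observers from strict contraction, and notes that input noise can cause a bias that is hard to correct.

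Wang and Nedić [1] give private algorithms for constrained consensus and for optimization under a shared inequality constraint. They identify the interaction of unbounded noise with projection as the main analytical difficulty, and argue that constraints make privacy harder. Their consensus result protects input signals whose difference decays with time, and proves that the agents agree asymptotically. It does not compare the agreed value with the value that the inputs prescribe. This leaves two questions. How close can these two values be? Does the difficulty caused by projection belong to particular algorithms, or to the problem itself?

We answer both questions under the standard event-level notion of DP for streams [6]. The main contributions are as follows.

1. **A trusted curator is insensitive to the constraint.** A nonlinear tree mechanism has error $\gamma/(\epsilon m)$, up to logarithmic factors, for every closed convex set (Theorem 1).
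2. **For distributed protocols, the geometry of the set determines the error.** One modulus of continuity bounds the optimal error from above and from below, for every convex body (Theorems 2 and 3). For a cone in $\mathbb R^3$, no stepsize and no number of agents makes long-run tracking accurate.
3. **In the worst case, independent noise is optimal up to logarithmic factors.** The error grows as $\sqrt T$, so a constraint can remove the whole benefit of tree mechanisms (Theorem 4).
4. **Shared inequality constraints can prevent privacy noise from averaging out.** We give an optimization problem whose error is $O(1/T)$ with one constraint per period, but at least of order $1/\log^2T$ with $O(\log^2T)$ constraints per period (Theorem 5).

To our knowledge, these are the first lower bounds that isolate the cost of projection in private consensus. The closest separations are the two-party bounds of McGregor et al. [12] for Hamming distance and other static functions.

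Several ingredients are borrowed. The continuity of the Skorokhod map, and its dependence on the shape of the set, are classical topics in probability and hysteresis theory [13]–[16]. Lemma 3 is a form of the optimality of randomized response [17]. Lemma 5 uses the idea of reducing correlations by revealing random coordinates [18], [19]. The moment matching in Lemma 6 follows work on population recovery and distinct elements [20], [21].

Sec. II formulates the problem, and Sec. III gives the algorithms. Sec. IV proves the lower bound for a given set, and Sec. V the worst-case bound. Sec. VI treats optimization, and Sec. VII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is Euclidean projection, and TV is total variation distance. A superscript $k$ denotes the iteration. A convex body is a compact convex set with nonempty interior. The constants $c,C>0$ may change from line to line. They are absolute unless a dependence is stated or shown by a subscript.

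## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $m\ge2$ agents. A closed convex set $X\subseteq\mathbb R^d$, a point $x^0\in X$ and a stepsize $\gamma>0$ are public. At iteration $k$, agent $i$ receives a private input $r_i^k$ with $\|r_i^k\|\le1$. The agents want to track

$$x^{k+1}=\Pi_X\big[x^k+\gamma\bar r^k\big],\qquad \bar r^k=\frac1m\sum_{i=1}^m r_i^k,\qquad 0\le k<T.\tag{1}$$

This is the centralized, noise-free counterpart of the constrained consensus iteration of [1].

A *protocol* is a finite sequence of messages with values in standard Borel spaces. Each message is a measurable function of the earlier messages, the sender's inputs so far, and the sender's private random seed. The seeds are independent, and any number of messages may be sent per iteration. The sequence of all messages is the transcript $\tau$. The common estimate $\hat x^k$ is a function of the messages sent by time $k$. Since messages can be relayed, any connected communication graph will do.

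### B. On Differential Privacy

Let $P_r$ be the law of the transcript on input $r$.

**Definition 1.** A protocol is $\epsilon$-differentially private if $P_r(O)\le e^\epsilon P_{r'}(O)$ for every event $O$ and all $r,r'$ that differ in a single vector $r_i^k$.

Unlike the adjacency used in [1], this protects late inputs as strongly as early ones. Throughout the paper, $0<\epsilon\le1$ and

$$\sigma=\frac{\gamma}{\epsilon\sqrt m},\qquad \ell=\lceil\log_2(8T)\rceil .$$

**Definition 2.** The *optimal error* $\mathcal E_X(T)$ is the infimum of all $\alpha$ with the following property. For each $x^0\in X$, some $\epsilon$-DP protocol satisfies $\max_{k\le T}\|\hat x^k-x^k\|\le\alpha$ with probability at least $3/4$ on every input.

### C. The Modulus of a Constraint Set

Consider two trajectories with a common starting point in $X$:

$$x^{k+1}=\Pi_X[x^k+u^k],\qquad y^{k+1}=\Pi_X[y^k+v^k],\qquad e^k=\sum_{j<k}(v^j-u^j).\tag{2}$$

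They form an *$s$-pair* if $\|u^k\|,\|v^k\|,\|e^k\|\le s$ for all $k$.

**Definition 3.** $\omega_X(N,s)$ is the supremum of $\|y^N-x^N\|$ over all $s$-pairs of length $N$.

Thus $\omega_X$ is the modulus of continuity, in the uniform norm, of the map from running sums to projected trajectories. This map is called the discrete Skorokhod map. The modulus is nondecreasing in both arguments.

**Lemma 1.** For every integer $K\ge1$, we have $\omega_X(N,Ks)\le3K\,\omega_X(2KN,s)$.

*Proof.* Take a $Ks$-pair. In both trajectories, replace each step $x\mapsto x'=\Pi_X[x+u]$ by $K$ inputs $(x'-x)/K$ followed by $K$ inputs $(x+u-x')/K$. The first group moves the state to $x'$ inside $X$. The second group is normal to $X$ at $x'$ and leaves the state there.

The new inputs have norm at most $s$, and the two running sums differ by at most $3Ks$. Interpolate linearly between the two input sequences in $3K$ equal increments. Consecutive sequences form $s$-pairs, and the triangle inequality completes the proof. ∎

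### D. Preliminaries

The next lemma is the standard product structure of transcripts [12], [17].

**Lemma 2.** Fix an $\epsilon$-DP protocol and an input $r^\circ$. There are jointly measurable functions $f_i$ with $f_i(r_i^\circ;\tau)=1$ such that

$$\frac{dP_r}{dP_{r^\circ}}(\tau)=\prod_{i=1}^m f_i(r_i;\tau).$$

Changing $j$ entries of the stream $r_i$ changes $f_i$ by a factor of at most $e^{j\epsilon}$. Each of these relations holds for almost every $\tau$.

*Proof.* By DP, all the laws $P_r$ are mutually absolutely continuous. Let $f_i$ be the density obtained when only agent $i$ departs from $r^\circ$. The ratio bound follows by applying Definition 1 $j$ times.

Now let each agent choose independently and uniformly between $r_i$ and $r_i^\circ$. Given the earlier messages, each message depends on one agent's choice and seed only. By induction, the agents' choices and seeds remain independent given the transcript. Bayes' formula then gives the product form. ∎

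When we integrate over inputs, Fubini's theorem lets us ignore the exceptional transcripts.

**Lemma 3.** Let $Q_1,\dots,Q_n$ be random variables in $[1/\Gamma,\Gamma]$ with $\mathbb E\prod_{i\in J}Q_i=1$ for every index set $J$. Let $R_1,\dots,R_n$ be independent, with mean one and values in $\{1/\Gamma,\Gamma\}$. If $\Psi$ is convex in each variable separately, then $\mathbb E\Psi(Q)\le\mathbb E\Psi(R)$.

*Proof.* Given $Q$, round each coordinate independently to $\{1/\Gamma,\Gamma\}$ without changing its mean. By Jensen's inequality, applied one coordinate at a time, $\mathbb E\Psi$ does not decrease. Every product of distinct rounded variables has mean one. These moments determine a law on $\{1/\Gamma,\Gamma\}^n$, so the rounded vector has the law of $R$. ∎

**Lemma 4.** Suppose two input distributions give transcript laws at TV distance at most $1/8$. Suppose that under distribution $j\in\{0,1\}$, a target quantity lies in a set $A_j$ with probability at least $7/8$. If an estimate is within $\alpha$ of the target with probability $3/4$ on every input, then $\alpha\ge\operatorname{dist}(A_0,A_1)/2$.

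*Proof.* Otherwise, the event that the estimate is within $\alpha$ of $A_0$ has probability at least $5/8$ under distribution 0 and at most $3/8$ under distribution 1. ∎

## III. Differentially-Private Constrained Consensus

### A. With a Trusted Curator

The binary tree mechanism adds up noisy sums over dyadic intervals. For (1), we instead compose noisy transitions over these intervals, and start each transition from a state that is already public.

Let $\Phi_{j,k}(y)$ be the state of (1) at time $k$ when the state at time $j$ is $y$. Let $\pi(k)$ be $k$ minus the largest power of two dividing $k$.

---

**Algorithm 1: Nonlinear tree mechanism**

Parameter: $\nu=2\sqrt d\,\ell\gamma/(\epsilon m)$. Set $\hat x^0=x^0$.

**for** $k=1,\dots,T$ **do**

1. Draw $\zeta^k$ with independent $\mathrm{Lap}(\nu)$ coordinates.
2. Release $\hat x^k=\Pi_X\big[\Phi_{\pi(k),k}(\hat x^{\pi(k)})+\zeta^k\big]$.

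---

**Theorem 1.** For every closed convex $X$, the output of Algorithm 1 is $\epsilon$-DP. With probability at least $3/4$,

$$\max_{k\le T}\|\hat x^k-x^k\|\le C_d\,\ell^3\,\frac{\gamma}{\epsilon m}.$$

*Proof.* The joint density of the $T$ vectors before the outer projection is a product of Laplace densities. Once the earlier vectors are fixed, the center of the $k$th density depends only on the inputs in $[\pi(k),k)$. Intervals of equal length are disjoint, so one input affects at most $\ell$ centers. Projection is nonexpansive, so each center moves by at most $2\gamma/m$ in Euclidean norm, and hence by at most $2\sqrt d\gamma/m$ in the 1-norm. The density therefore changes by a factor of at most $e^\epsilon$.

Nonexpansiveness also gives

$$\|\hat x^k-x^k\|\le\|\hat x^{\pi(k)}-x^{\pi(k)}\|+\|\zeta^k\|.$$

Iterating $\pi$ reaches zero within $\ell$ steps. With probability at least $3/4$, all noise coordinates have magnitude at most $\nu\ln(4dT)$, which gives the bound. ∎

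**Remark 1.** The proof uses only that each step is nonexpansive and that one input changes one step by a bounded amount. It therefore also covers projected gradient steps on smooth convex losses with bounded gradients and a sufficiently small stepsize. No strict contraction is needed.

### B. Without a Trusted Curator

No single agent can evaluate $\Phi_{j,k}$. The agents can instead publish their running sums.

---

**Algorithm 2: Distributed constrained consensus**

1. Agent $i$ releases estimates $\hat S_i^k$ of $\sum_{j<k}r_i^j$. It obtains them by running Algorithm 1 on its own stream with $X=\mathbb R^d$, $x^0=0$ and $m=\gamma=1$.
2. Every agent computes $\hat S^k=\frac\gamma m\sum_i\hat S_i^k$ and $\hat x^{k+1}=\Pi_X[\hat x^k+\hat S^{k+1}-\hat S^k]$, starting from $\hat x^0=x^0$.

---

**Theorem 2.** For every closed convex $X\subseteq\mathbb R^d$:

1. $\mathcal E_X(T)\le6d\,\sigma\sqrt T$.
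2. $\mathcal E_X(T)\le3K\,\omega_X(2KT,\max\{\sigma,\gamma\})$, where $K=\lceil C_d\ell^3\rceil$.
3. If $X$ is a polytope, then $\mathcal E_X(T)\le C_X\ell^3\sigma$. If $X$ is the unit ball and $\sigma\le1$, then $\mathcal E_X(T)\le C_d\ell^3\sqrt\sigma$.

*Proof.* For statement 1, each agent releases each input with independent $\mathrm{Lap}(2\sqrt d/\epsilon)$ noise, and all agents run (1) on the noisy inputs. The noise added to one step has mean zero and second moment $8d^2\sigma^2$. Hence $\|\hat x^k-x^k\|^2+8d^2\sigma^2(T-k)$ is a nonnegative supermartingale. By the maximal inequality, it exceeds $32d^2\sigma^2T$ with probability at most $1/4$.

For the other statements we use Algorithm 2, which is $\epsilon$-DP by Theorem 1. If $Y$ is a sum of at most $n$ independent $\mathrm{Lap}(\nu)$ variables, then $\mathbb E\exp(Y/(\nu\sqrt{2n}))\le e$. Thus

$$\mathbb P\big(|Y|>t\nu\sqrt{2n}\big)\le2e^{1-t}.\tag{3}$$

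The trajectories $x^k$ and $y^k=\hat x^k$ have the form (2). Apply (3) with $n=m\ell$ and $t=\ln(22dT)$. With probability at least $3/4$, we get $\|e^k\|\le s:=C_d\ell^3\sigma$ for all $k$. On this event, all inputs in (2) have norm at most $\gamma+2s$, and Lemma 1 gives statement 2.

On a polytope, the Skorokhod map with normal reflection is Lipschitz in the uniform norm [14]. For piecewise constant paths, this says that $\max_k\|y^k-x^k\|\le C_X\max_k\|e^k\|$ in (2). This proves the first half of statement 3.

For the ball, let $n_x=x^k+u^k-x^{k+1}$ and $n_y=y^k+v^k-y^{k+1}$. Set $w^k=y^k-x^k-e^k$, so that $w^k=w^{k+1}+n_y-n_x$. If $\|y\|=1$ and $\|x\|\le1$, then $\langle y,y-x\rangle\ge\|y-x\|^2/2$. It follows that

$$\langle w^{k+1},n_y-n_x\rangle\ge(\|n_x\|+\|n_y\|)\Big(\tfrac12\|y^{k+1}-x^{k+1}\|^2-s\Big).$$

If $\|y^{k+1}-x^{k+1}\|\ge\sqrt{2s}$, this gives $\|w^{k+1}\|\le\|w^k\|$. Otherwise $\|w^{k+1}\|\le\sqrt{2s}+s$. By induction, $\|y^k-x^k\|\le\sqrt{2s}+2s$ for all $k$. ∎

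## IV. Optimal Accuracy for a Given Constraint Set

Theorem 2 treats the privacy noise as an adversarial perturbation. One might hope to do better by correcting its bias, or by letting the agents interact. This section shows that the adversarial estimate is essentially correct.

### A. Hiding a Coincidence

Let $b=\max\{1,\lfloor\sqrt m/2\rfloor\}$ and $h=2b$, so that $h\ge\sqrt m/2$. Select $h$ disjoint groups of $b$ agents each. Each selected agent $i$ holds bits $a_{i,t}$, indexed by slots $t=1,\dots,n$, where $n\ge3$.

Under the *null* distribution, the bits are independent Bernoulli($p$) variables. The *planted* distribution first draws such background bits. It then picks a uniform slot and a uniform member of each group, and sets these $h$ bits to one.

**Lemma 5.** Suppose each agent's inputs are a function of its own bits, and changing one bit changes at most $8/\epsilon$ inputs. For every $\epsilon$-DP protocol, the null and planted transcript laws are at TV distance at most $C(pn)^{-1/4}$.

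*Proof.* Let $\Gamma=e^8$. All expectations are under the null distribution. Draw an independent uniform ordering $t_1,\dots,t_n$ of the slots. Let $V_l$ consist of this ordering, the transcript, and all bits in the slots $t_1,\dots,t_l$.

By Lemma 2, the bit strings of different agents are independent given $V_l$. Moreover, each unrevealed bit equals one with conditional probability in $[p/\Gamma,\Gamma p]$, even given all other bits. For distinct unrevealed slots $t,t'$, define

$$Q_{i,t}=\frac{\mathbb E[a_{i,t}\mid V_l]}{p},\qquad c_i=\frac{\operatorname{Cov}(a_{i,t},a_{i,t'}\mid V_l)}{p^2}.$$

Then $Q_{i,t}\in[1/\Gamma,\Gamma]$ and $|c_i|\le\Gamma^2$.

We first choose $l$. Take $(t,t')=(t_n,t_{l+1})$. As $l$ increases, $Q_{i,t_n}$ is a martingale bounded by $\Gamma$. Its next increment has conditional covariance $pc_i$ with $a_{i,t'}$, whose conditional variance is at most $\Gamma p$. By the Cauchy–Schwarz inequality, the increment has conditional second moment at least $pc_i^2/\Gamma$. Summing over $l$ and averaging over agents, we find $l<n/2$ such that

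$$\operatorname{avg}_i\mathbb E\,c_i^2\le\frac{2\Gamma^3}{pn}.\tag{4}$$

Fix this $l$. The conditional laws do not depend on the order of the unrevealed slots. Hence (4) holds with $(t,t')$ a uniform pair of distinct unrevealed slots.

Let $q_{j,t}$ be the average of $Q_{i,t}$ over group $j$, and let $Z_t=\prod_jq_{j,t}$. Conditional independence gives $\mathbb E\prod_{i\in J}Q_{i,t}=1$ for every $J$. Lemma 3 therefore yields

$$\mathbb EZ_t^4\le(1+C/b)^{2b}\le C.\tag{5}$$

Let $Y_{j,t}$ be the average of $a_{i,t}/p$ over group $j$. Then $\mathbb E[Y_{j,t}Y_{j,t'}\mid V_l]=q_{j,t}q_{j,t'}+\kappa_j$, where $\kappa_j$ is $b^{-2}$ times the sum of $c_i$ over that group. The null bits are independent, so

$$1=\mathbb E\prod_jY_{j,t}Y_{j,t'}=\mathbb E\Big[Z_tZ_{t'}\prod_j\Big(1+\frac{\kappa_j}{q_{j,t}q_{j,t'}}\Big)\Big].$$

We have $\sum_j|\kappa_j|/(q_{j,t}q_{j,t'})\le2\Gamma^2\operatorname{avg}_i|c_i|\le2\Gamma^4$. The last product thus differs from one by at most $C\operatorname{avg}_i|c_i|$. By (4), (5) and the Cauchy–Schwarz inequality,

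$$\mathbb E\,Z_tZ_{t'}\le1+C(pn)^{-1/2}.\tag{6}$$

Now plant at a uniform unrevealed slot. This slot is marginally uniform, so the transcript has the planted law. The likelihood ratio of $V_l$ is $\Lambda=\operatorname{avg}_tZ_t$, with the average taken over unrevealed slots. Using (6) off the diagonal and (5) on it, we obtain $\mathbb E(\Lambda-1)^2\le C(pn)^{-1/2}$. The required TV distance is at most $\frac12\mathbb E|\Lambda-1|$. ∎

### B. The Lower Bound

**Theorem 3.** Let $X$ be a convex body of diameter $D$ that contains a ball of radius $\rho$, and let $\sigma\le D$. There are constants $c,C>0$, depending only on $D/\rho$, such that for every $N\ge1$,

$$\mathcal E_X(T)\ge c\,\omega_X(N,\sigma)\qquad\text{whenever}\qquad T\ge Cm^2N^{10}/\epsilon .$$

The proof keeps the state slightly inside $X$ while the agents make many small excursions. An excursion by one agent has no lasting effect. A coincidence of $h$ excursions carries out one step of a prescribed trajectory, and Lemma 5 hides which trajectory is being followed.

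*Proof.* Let $o$ be the center of the inscribed ball. Set

$$\kappa=16D/\rho+2,\qquad K=\lceil2\kappa\rceil,\qquad s=\sigma/K\le\rho/32,\qquad M=2KN.$$

Take an $s$-pair of length $M$ with $\|y^k-x^k\|\le\rho/4+2s$ for all $k$. In this proof, $x^k$ and $y^k$ refer to this pair, and "the state" refers to (1). We will show that

$$\mathcal E_X(T)\ge\tfrac12\|y^M-x^M-e^M\|.\tag{7}$$

*Room inside the set.* Let $\lambda=16s/\rho$ and $g^k=\lambda(o-x^k)$. For $z\in X$ with $\|z-x^k\|\le\rho/2$, we have

$$z+\theta g^k+\xi\in X\qquad\text{if }\ \tfrac12\le\theta\le1\ \text{ and }\ \|\xi\|\le4s.\tag{8}$$

Indeed, this point is a convex combination of $z$ and $o+(z-x^k)+\xi/(\theta\lambda)$, and the latter point lies in the inscribed ball. In particular, (8) applies to $z\in\{x^k,x^{k+1},y^k,y^{k+1}\}$.

*Loops.* Associate with a tuple $(z,z',u,e)$ the closed polygon

$$0\ \to\ e-g^k\ \to\ e-g^k+z'-z\ \to\ e-g^k+u\ \to\ 0.$$

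At stage $k$, loop 0 uses the tuple $(x^k,x^{k+1},u^k,0)$, and loop 1 uses $(y^k,y^{k+1},v^k,e^k)$. Every side has length at most $\kappa s$.

Suppose the state is $z-e+g^k$ and the running sum of the inputs traces the polygon. The first two sides move the state to $z$ and then to $z'$. The third side is normal to $X$ at $z'$, so the state stays there. The last side moves it to $z'-u-e+g^k$, which lies in $X$ by (8).

An agent *plays* a loop by making its contribution $\gamma r_i/m$ trace the polygon scaled by $1/h$, with $q=\lceil1/\epsilon\rceil$ equal steps per side. Its inputs have norm at most $m\kappa s/(\gamma hq)\le2\kappa s/\sigma\le1$. If $h$ agents play together, the full polygon is traced.

Suppose instead that one agent plays alone, from a state $z+g^k+\xi$ with $\|\xi\|\le2s$ and $z$ any of the four points above. By (8), all vertices of the resulting path lie in $X$. No projection is active, and the state returns to its starting point.

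*The two input distributions.* The initial state is $x^0+g^0$. Stage $k$ consists of two blocks, one for each loop. Each block has $n$ slots of $4q\le8/\epsilon$ iterations. Agent $i$ plays the loop in slot $t$ if $a_{i,t}=1$, and otherwise has zero input.

The blocks are independent. Under distribution $j$, the bits for loop $j$ are planted and the bits for the other loop are null. Each stage ends with a deterministic translation by $u^k+g^{k+1}-g^k$. It has length at most $2s$ and is carried out by all agents in $q$ steps. All inputs after the last stage are zero.

Call an outcome *clean* if no slot has two background ones and no planted slot has any. On a clean outcome, induction shows that the state at the start of stage $k$ is $x^k+g^k$ under distribution 0, and $y^k-e^k+g^k$ under distribution 1.

An outcome fails to be clean with probability at most $2M(nm^2p^2+mp)$. Changing one block at a time and applying Lemma 5, we see that the two transcript laws are at TV distance at most $2MC(pn)^{-1/4}$. Choose $pn$ to be a large multiple of $M^4$, and then $p$ to be a small multiple of $m^{-2}M^{-5}$. Both quantities are then at most $1/8$. The construction uses $M(8n+1)q\le Cm^2M^{10}/\epsilon$ iterations, and Lemma 4 gives (7).

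*Choice of the pair.* Take a pair attaining $\omega_X(M,s)$, and set its inputs to zero once its distance exceeds $\rho/4$. By (7),

$$2\mathcal E_X(T)\ge\min\{\omega_X(M,s),\rho/4\}-s.$$

Next take a pair that starts at a boundary point, with $u^0$ an outer normal of length $s$ and all other inputs zero. Then (7) gives $2\mathcal E_X(T)\ge s$. Adding the two bounds, we get $4\mathcal E_X(T)\ge\min\{\omega_X(M,s),\rho/4\}$. Lemma 1 and $\omega_X\le D$ complete the proof. ∎

For a fixed network, Theorems 2 and 3 identify the optimal exponent for every convex body.

**Corollary 1.** Fix a convex body $X$, the values $m$ and $\epsilon$, and $a\ge0$. The following statements are equivalent as $\gamma\to0$:

1. $\mathcal E_X(\lceil\gamma^{-A}\rceil)\le\gamma^{a-o(1)}$ for every $A>0$.
2. $\omega_X(\lceil\gamma^{-A}\rceil,\gamma)\le\gamma^{a-o(1)}$ for every $A>0$.

When they hold, Algorithm 2 attains the bound.

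*Proof.* The ratio $\sigma/\gamma$ is constant, so Lemma 1 lets us pass between these two scales. Also $\ell=\gamma^{-o(1)}$, and Theorems 2 and 3 change the horizon only polynomially. ∎

For the following sets, the dependence on $m$ and $\epsilon$ is sharp as well.

**Corollary 2.** Let $\sigma\le1/2$ and $T\ge Cm^2\sigma^{-30}/\epsilon$. With constants depending only on $X$:

| Constraint set | Optimal error |
|---|---|
| Polytope with nonempty interior and diameter at least $\sigma$ | $c\sigma\le\mathcal E_X(T)\le C\ell^3\sigma$ |
| Unit ball, $d\ge2$ | $c\sqrt\sigma\le\mathcal E_X(T)\le C\ell^3\sqrt\sigma$ |
| Cone $\{x\in\mathbb R^3:\sqrt{x_1^2+x_2^2}\le x_3\le5\}$ | $c\le\mathcal E_X(T)\le C$ |

*Proof.* The upper bounds follow from Theorem 2 and boundedness. One step along a diameter gives $\omega_X(1,\sigma)\ge\sigma$. Lemma 7 in the Appendix bounds the moduli of the ball and the cone from below. Now apply Theorem 3. ∎

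On the same cone and over any polynomial horizon, the curator's error tends to zero with $\gamma$, by Theorem 1.

## V. Optimal Accuracy over All Constraint Sets

Theorem 3 uses many iterations to hide each step. To find the exact growth rate in $T$, we hide a change in the *probability* of a projection, using only $O(\ell^2)$ iterations at a time. In this section, $n=4\ell^2$ and $\varphi=1/100$.

**Lemma 6.** Let $m\epsilon^2\ge1$. There are numbers $s,B$ with $c\sigma/\ell^4\le s\le B\le\gamma$, and two distributions on blocks of $2n$ inputs in $\mathbb R^3$, with the following properties. Each block is generated from hidden bits $z_1,\dots,z_n$.

1. In slot $t$, the increment $\gamma\bar r^k$ equals $(e_1,e_2,0)$ and then $-(e_1,e_2,0)$, where $0\le e_2\le2B$ and $e_1+\varphi e_2^2/B=z_ts$.
2. If $\pi_j$ is the probability under distribution $j$ that some $z_t$ equals one, then $\pi_1-\pi_0\ge1/4$.
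3. For every $\epsilon$-DP protocol and all fixed inputs outside the block, the two transcript laws are at TV distance at most $2^{-\ell}$.

*Proof. The hidden bits.* Suppose a polynomial $g$ of degree at most $\ell$ were within $1/8$ of $(1-w)^n$ on $[0,1]$. Markov's inequality for polynomials would give $\max|g'|\le2\ell^2\max|g-1/2|\le5\ell^2/4$. This contradicts $g(0)-g(1/n)\ge3/4-1/e>5/16$.

By the Hahn–Banach theorem, there is thus a signed measure of norm one that annihilates these polynomials and integrates $(1-w)^n$ to at least $1/8$. Let $\mu_0$ and $\mu_1$ be twice its positive and negative parts. These are probability measures with the same first $\ell$ moments. Under distribution $j$, draw $w\sim\mu_j$ and let the $z_t$ be independent Bernoulli($w$) variables. This gives property 2.

Expand the transcript law given $z$ as $\sum_SD_S\prod_{t\in S}z_t$, where the $D_S$ are signed measures. Let $\eta=1/(24\ell)$. We will choose the inputs so that their total variation norms satisfy

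$$\|D_S\|_1\le\eta^{|S|}.\tag{9}$$

The terms with $|S|\le\ell$ cancel between the two distributions. The remaining terms have total norm at most $\sum_{j>\ell}\binom nj\eta^j\le\sum_{j>\ell}2^{-j}$, which gives property 3. Let $h=\lfloor c_0\sqrt m/(\epsilon\ell^2)\rfloor$ for a small absolute constant $c_0$.

*Case 1: $h\ge1$.* Assign to each slot its own $h$ groups, each with $b=\lceil12\epsilon^2h/\eta^2\rceil$ agents. Since $1/\epsilon\le\sqrt m$, this uses $nhb\le m/2$ agents when $c_0$ is small. If $z_t=1$, a uniform member of each group of slot $t$ has inputs $(1,0,0)$ and then $(-1,0,0)$. All other inputs are zero. Property 1 holds with $s=B=h\gamma/m\ge c\sigma/\ell^2$.

Apply Lemma 2 with the zero block as reference. Let $Q_i\in[e^{-2\epsilon},e^{2\epsilon}]$ be the factor of agent $i$ when it is selected. Let $L_t$ be the product, over the groups of slot $t$, of the group averages of $Q_i$. Then $D_S$ has density $\prod_{t\in S}(L_t-1)$. The variables $R_i$ of Lemma 3 have variance $(e^{2\epsilon}-1)(1-e^{-2\epsilon})\le6\epsilon^2$. Hence

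$$\|D_S\|_1^2\le\mathbb E\prod_{t\in S}(L_t-1)^2\le\big((1+6\epsilon^2/b)^h-1\big)^{|S|}\le\eta^{2|S|}.$$

*Case 2: $h=0$.* We use two agents. Choose $\delta$ so that $2e^4\sqrt{3\pi\delta}=\eta$. In each slot, draw $a,u,v$ independently and uniformly from $[0,1]$, and set $a'=z_t\delta-a-uv\in[-2,1]$. The two agents have inputs

$$\tfrac12\big(\varphi(2a-u^2),\,u,\,0\big)\qquad\text{and}\qquad\tfrac12\big(\varphi(2a'-v^2),\,v,\,0\big),$$

followed by their negatives. Property 1 holds with $B=\gamma/(2m)$ and $s=2\varphi\delta B$. Since $h=0$, we have $\gamma/m\ge c\sigma/\ell^2$, and so $s\ge c\sigma/\ell^4$.

Let $f(a,u)$ and $g(a',v)$ be bounded functions supported on $[0,1]^2$ and $[-2,1]\times[0,1]$. Take Fourier transforms in their first variables. The change in $\mathbb E[fg]$ when $z_t$ goes from zero to one is

$$\frac1{2\pi}\int(e^{\mathrm i\xi\delta}-1)\iint\hat f(\xi,u)\,\hat g(\xi,v)\,e^{-\mathrm i\xi uv}\,du\,dv\,d\xi .$$

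By Plancherel's theorem, the kernel $e^{-\mathrm i\xi uv}$ has $L^2$ operator norm at most $\sqrt{2\pi/|\xi|}$. Also $|e^{\mathrm i\xi\delta}-1|\le\sqrt{2|\xi|\delta}$. The expression is therefore at most $2\sqrt{\pi\delta}\,\|f\|_2\|g\|_2$ in absolute value. The same calculation in $|S|$ variables bounds the mixed difference over the slots of $S$ by $(2\sqrt{\pi\delta})^{|S|}\|f\|_2\|g\|_2$.

Condition on the inputs outside $S$, and apply Lemma 2 with zero inputs in $S$ as reference. The factors $f,g$ of the two agents are at most $e^{2|S|}$. Thus $\|f\|_2\|g\|_2\le(\sqrt3e^4)^{|S|}$. Integrating over the reference transcript and the other inputs gives (9). ∎

**Theorem 4.** For all $m\ge2$, $d\ge3$ and $T\ge C$,

$$\frac{c\,\min\{\sigma,\gamma\}\sqrt T}{\ell^5}\ \le\ \sup_X\mathcal E_X(T)\ \le\ 6d\,\sigma\sqrt T,$$

where the supremum is over compact convex sets $X\subset\mathbb R^d$. When $m\epsilon^2\ge1$, the minimum equals $\sigma$.

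*Proof.* The upper bound is in Theorem 2. For the lower bound, we may take $d=3$. We may also assume $m\epsilon^2\ge1$, since raising $\epsilon$ to $m^{-1/2}$ only enlarges the class of protocols.

Let $N=\lfloor T/(2n+19)\rfloor\ge3200$ and $\alpha=1/(10\sqrt N)$. Let $\psi(y)=\varphi y^2/B$ for $|y|\le4B$, and extend $\psi$ by its tangent lines, so that $|\psi'|\le8\varphi$. Define

$$G(x)=x_1+\psi(x_2)+\alpha x_3,$$

$$X=\{x:\ G(x)\le0,\ \ x_1\ge-5B,\ \ |x_2|\le4B,\ \ \alpha x_3\ge-s\}.$$

Start at the origin and use $N$ independent blocks from Lemma 6. Each block is followed by a reset, described below.

Suppose a block starts at $(0,0,x_3)$ with $-0.02s\le\alpha x_3\le0$. First run it with projection onto the larger set $\{G\le0\}$. Each projection subtracts $\lambda(1,\psi',\alpha)$, where $\lambda\ge0$, and $\lambda>0$ only if the new state has $G=0$. Let $\Lambda^k$ be the sum of these multipliers since the block began. Let $\xi^k$ be the trajectory of the block without projection. Then

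$$|G(x^k)-G(\xi^k)+\Lambda^k|\le(\alpha^2+64\varphi^2)\Lambda^k\le0.02\Lambda^k .$$

So $1.02\Lambda^k\ge G(\xi^k)$ at all times, and $0.98\Lambda^k\le G(\xi^k)$ whenever $\Lambda^k$ increases. By property 1, $\max_kG(\xi^k)=\alpha x_3+s\max_tz_t$. The final value $\Lambda$ is therefore zero if all hidden bits are zero, and lies in $[0.96s,1.03s]$ otherwise. These iterates satisfy the other constraints of $X$, so they are also the iterates for $X$. The block lowers $x_3$ by $\alpha\Lambda$.

The reset consists of 19 deterministic steps of length $B$. Five steps decrease $x_1$, and five decrease $x_2$. They bring the first two coordinates to $(-5B,-4B)$ without activating the constraint $G\le0$. Four steps then increase $x_2$, and five increase $x_1$. The state again has the form $(0,0,x_3)$, and the reset has not changed $x_3$. Over all blocks, $\alpha x_3\ge-1.03\alpha^2Ns\ge-0.02s$, as assumed.

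By Chebyshev's inequality, the fraction of blocks with a nonzero hidden bit is within $1/40$ of $\pi_j$ with probability at least $7/8$. On these events, the final values of $x_3$ under the two distributions differ by at least

$$\alpha sN\big[0.96(\pi_1-\tfrac1{40})-1.03(\pi_0+\tfrac1{40})\big]\ge\frac{s\sqrt N}{100}.$$

Changing one block at a time shows that the transcript laws are at TV distance at most $N2^{-\ell}\le1/8$. Since $s\ge c\sigma/\ell^4$ and $N\ge cT/\ell^2$, Lemma 4 completes the proof. ∎

**Remark 2.** Theorems 3 and 4 hold even if the agents know their whole streams in advance and only $x^T$ is required. For $m\ge3$, both constructions leave one agent with deterministic inputs. Given the transcript, the law of that agent's seed does not depend on the other inputs. The bounds therefore also apply when each agent keeps its estimate private, as in [1].

**Remark 3.** With stepsizes $\gamma^k=k^{-t}$, rescaling the inputs simulates the constant stepsize $(2T)^{-t}$ on the window $[T,2T]$. By Theorem 4, the error acquired in this window cannot vanish uniformly over $X$ when $t<1/2$. Independent noise makes it vanish when $t>1/2$. A curator needs only $t>0$.

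## VI. Distributed Optimization with Shared Inequality Constraints

The same obstruction appears in a static problem modeled on the demand response example of [1]. There are $T$ periods with $P$ time slots each. In period $k$, agent $i$ has a private demand $r_i^k\in\mathbb R_+^P$ with $\|r_i^k\|_1\le1$. The network places one advance bid $x$ and buys capacity $z^k$ in each period:

$$\min_{x,z}\ \sum_{k=1}^T\Big(z^k+\tfrac12(z^k-x)^2\Big)\quad\text{s.t.}\quad\frac1m\sum_{i=1}^mr_i^k\le z^k\mathbf 1\ \text{ for all }k.\tag{10}$$

Privacy is as in Definition 1. One period has a vanishing influence on the optimal bid $x^*$, so DP by itself does not prevent convergence as $T$ grows.

**Theorem 5.** Consider estimating $x^*$ with success probability $3/4$ under $\epsilon$-DP.

1. A curator attains error $C/(\epsilon mT)$ for every $P$.
2. A distributed protocol attains error $C/(\epsilon\sqrt m\,T)$ if $P=1$, and error $C\log(2PT)/(\epsilon\sqrt m)$ for every $P$.
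3. If $T\ge3200$, $P\ge4\ell^2$ and $m\ge\max\{\epsilon^{-2},C\ell^4\}$, every distributed protocol has error at least $c/(\epsilon\sqrt m\,\ell^2)$.

*Proof.* Let $z^k$ be the largest coordinate of $\bar r^k$, and let $x^*$ be the average of the $z^k$. At this point, the derivative of the cost in $x$ is zero. Its derivative in $z^k$ is $1+z^k-x^*\ge0$, and $z^k$ cannot decrease. The point is therefore optimal. It is the only optimum, because the cost is strictly convex except along a common shift of all variables, where its slope is nonzero.

One input changes $x^*$ by at most $1/(mT)$, so the Laplace mechanism gives statement 1. If $P=1$, each agent releases its time average with $\mathrm{Lap}(1/(\epsilon T))$ noise. For general $P$, each agent releases every entry with $\mathrm{Lap}(2/\epsilon)$ noise. In both cases, (3) gives statement 2.

For statement 3, use Case 1 of Lemma 6 independently in each period. A selected agent of slot $t$ has the $t$th unit vector as its demand, and all other demands are zero. Then $x^*$ is $h/m$ times the fraction of periods with a nonzero hidden bit. As in Theorem 4, these fractions are separated by at least $1/5$, on events of probability $7/8$. Lemma 4 gives the bound $h/(10m)$. ∎

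Thus, for $m\epsilon^2\ge1$ and up to $T=\exp(c\min\{P^{1/2},m^{1/4}\})$, observing more periods improves the distributed error by logarithmic factors at most.

## VII. Conclusions

Projection has an intrinsic cost in private distributed computation. A curator avoids this cost for every convex set. For distributed protocols, it is governed by the modulus of continuity of the Skorokhod map, and it can grow as $\sqrt T$. The bias that projection creates from privacy noise therefore cannot in general be removed by interaction or by a different noise design.

The results have three limits. The horizon in Theorem 3 is polynomially longer than the pair it simulates, and we have not optimized its exponent. For a general body and large $m\epsilon^2$, the upper and lower bounds evaluate the modulus at different scales, although Corollary 2 and Theorem 4 have no such gap. Finally, the lower bounds are proved for pure DP only.

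## Appendix

**Lemma 7.** Let $0<s\le1/2$. For the unit ball in dimension $d\ge2$, we have $\omega_X(\lceil Cs^{-2}\rceil,s)\ge\sqrt{s/2}$. For the cone of Corollary 2, we have $\omega_X(\lceil Cs^{-3}\rceil,s)\ge1$.

*Proof.* Let $t=s/2$. Suppose an $s$-pair has reached $e^k=0$ and $y^k-x^k=w$. Let $n$ be a unit outer normal at a boundary point $p$, and suppose that $p-sn$ and $p-tn-w$ lie in $X$.

Translate both points inside $X$ until $y=p-tn$. Then give $y$ the inputs $sn$ and $-sn$, and give $x$ zero inputs. This move takes $O(1/s)$ steps, restores $e^k=0$, and replaces $w$ by $w-tn$. With the roles of $x$ and $y$ exchanged, it replaces $w$ by $w+tn$, provided $p-tn+w\in X$. Both constructions start from $w=0$.

*The ball.* Take $p=n$ to be a unit vector orthogonal to $w$. The move is allowed while $\|w\|^2\le t$, and it adds $t^2$ to $\|w\|^2$. After $O(1/s)$ moves, $\|w\|^2>t$.

*The cone.* Write $w=(\xi,z)$ with $\xi\in\mathbb R^2$, and let $r=\|\xi\|$ and $\beta=t/\sqrt2$. For a unit vector $\theta\in\mathbb R^2$, use $p=3(\theta,1)$ and $n=(\theta,-1)/\sqrt2$. While $r\le1$, we maintain $|r-z|\le2\beta$. This also keeps the third coordinate of every point used below at most 5.

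If $r\ge z$, choose $\theta$ with $\langle\theta,\xi\rangle=(1-\beta)r$. Then

$$\|(3-\beta)\theta-\xi\|^2=(3-\beta-r)^2+2(3-\beta)\beta r\le(3+\beta-r)^2\le(3+\beta-z)^2,$$

so $p-tn-w\in X$. The move gives $(\xi-\beta\theta,z+\beta)$. The new value of $r$ lies in $[r-\beta+\beta^2,\,r+\beta]$. Hence $r+z$ grows by at least $\beta^2$, and the invariant is preserved.

If $r<z$, choose $\theta$ with $\xi=r\theta$. Then $p-tn+w\in X$, because $3-\beta+r\le3+\beta+z$. The exchanged move gives $(\xi+\beta\theta,z-\beta)$. It preserves $r+z$ and leaves $r-z\in[0,2\beta)$.

At least every second move is of the first kind. So $r>1$ after $O(s^{-2})$ moves. ∎
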